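# A SHORT CONSISTENCY PROOF FOR RANDOM THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the consistency theorem of Lavielle and Ludeña for the random threshold estimator, including its deviation bound. The argument combines an inequality for harmonic sums with a maximal inequality for one random walk. The published statement needs a correction: the window must cover a larger proportion of the sample than the significant terms do. Under this condition both conclusions are proved in a stronger form. For every other admissible pair of proportions a counterexample is constructed. The varying window estimator is also treated, and needs no such condition.

**Mathematics Subject Classification.** 62F12, 62G05, 62G30.

**Keywords and phrases.** Random thresholding, model selection, order statistics, deviation inequalities.

## 1. Introduction

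Suppose that we observe

$$y_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n,$$

where the errors are centered and i.i.d. with a known law, and an unknown proportion $t^\star$ of the constants $\mu_i$ differ from zero. To estimate the number of these significant terms, Lavielle and Ludeña [3] slide a window of length about $cn$ along the ordered data. They retain the position at which the partial sums in the window look most like those of the largest terms of pure noise.

Their main result, Theorem 2.2 of [3], asserts that this estimates $t^\star$ at rate $n^{-1/2}$, and gives a deviation bound. The proof treats positions to the left and to the right of the true one separately, with a bias computation for each. Fluctuations are controlled by a functional limit theorem for $L$-statistics. The deviation bound also uses Bennett's inequality, its functional version, symmetrization and an entropy estimate. Keller and Lavielle [1] later extended the consistency statement to a window of varying length.

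We keep three ideas from [3]: comparing the minimized criterion with its value at the true position, separating signal from noise at half the minimal signal size, and using Rényi's representation of exponential order statistics [4]. The simplification comes from looking only at the ranks that lie both in the selected window and beyond the true position. There the data are close to two explicit curves at once, so these curves are close to each other. A second difference then shows that they start at nearly the same point. This handles both signs of the error together, and the values of the significant terms never have to be estimated. (Second differences of ordered $p$-values are used in [2] to define a different estimator.)

The theorem cannot be proved exactly as printed, because **it is false when $c\le t^\star$**, a range that its assumptions allow. We prove both of its conclusions whenever $c>t^\star$, with no additional assumption, and give a counterexample for every remaining pair $(t^\star,c)$. The simulations in Section 5.2 of [3] have $t^\star=0.2$ and $c=0.4$, and so lie in the valid range.

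Section 2 recalls the estimator and states the result, which is proved in Section 3. Section 4 contains the counterexample and two results valid for all $c$. Two classical computations are recalled in the Appendix.

## 2. The procedure and its consistency

### 2.1. Selecting the coefficients

The distribution function $F_{|\varepsilon|}$ of $|\varepsilon_1|$ is taken to be continuous, as the exponential change of variable in [3] requires. For $0\le k<i\le n$ and $1\le j\le n-k$, put

$$e_k(i)=\sum_{\ell=i}^{n}\frac1{\ell-k},\qquad M_{k,j}=\sum_{i=k+1}^{k+j}e_k(i)=\sum_{\ell=1}^{n-k}\min\Big(1,\frac j\ell\Big)\le n. \tag{1}$$

Thus $e_k$ lists the means of $n-k$ decreasingly ordered standard exponential variables, placed at ranks $k+1,\dots,n$. Given a window length $K=K_n$, the procedure has three steps.

i) Compute $X_i=-\log(1-F_{|\varepsilon|}(|y_i|))$ and sort these values as $X_{(1)}\ge\dots\ge X_{(n)}$.

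ii) For $1\le k\le n-K$, compute

$$T_{k,j}=\sum_{i=k+1}^{k+j}X_{(i)},\qquad \lambda_k=\frac{T_{k,K}}{M_{k,K}},\qquad \eta_k=\max_{1\le j\le K}\frac{|T_{k,j}-\lambda_kM_{k,j}|}{\sqrt n}.$$

iii) Take for $\hat k$ any minimizer of $\eta_k$.

**Remark 2.1.** The centering $\lambda_kM_{k,j}$ is the quantity $Q_{k,j}$ of [3]. If the errors are bounded, a significant term may have $X_i=\infty$. We set $\eta_k=\infty$ for any window containing such a term.

### 2.2. Assumptions and main result

The asymptotic framework is that of [3].

**AF1.** Exactly $k^\star=\lfloor t^\star n\rfloor$ of the $\mu_i$ are nonzero, where $0<t^\star<1$.

**AF2.** Each nonzero mean satisfies $|\mu_i|\ge\alpha_n>0$, where $\alpha_n=2a_n+r_nb_n\to\infty$ and $r_n\to\infty$. Here $a_n$ and $b_n>0$ are constants such that $(\max_i|\varepsilon_i|-a_n)/b_n$ converges in distribution.

**AF3.** $K/n\to c$, where $0<c<1-t^\star$.

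**Remark 2.2.** In [3], von Mises conditions provide the constants $a_n,b_n$. These are introduced for $F_\varepsilon$ and applied, in Lemma 3.1 there, to the absolute errors. We follow the latter use; the distinction is immaterial for symmetric errors. Put $q_n=\mathbb P(|\varepsilon_1|>\alpha_n/2)$. Then **AF2** gives $(1-q_n)^n=\mathbb P(\max_i|\varepsilon_i|\le a_n+r_nb_n/2)\to1$, so that

$$nq_n\to0. \tag{2}$$

Nothing else about the tail of the errors will be used.

Theorem 2.2 of [3] has the following two conclusions.

**(A)** If $\sqrt n\,u_n\to\infty$, then $\mathbb P(|\hat k/n-t^\star|>u_n)\to0$.

**(B)** For each $a>0$ there are constants $c_1,c_2$ such that, with $u_n=\frac{c_1\alpha_n\sqrt{\log n}}{2\sqrt n}+\frac{c_2\alpha_n\log n}{2n}$,

$$\mathbb P\big(|\hat k/n-t^\star|>u_n\big)\le2n^{-a}+2\,\mathbb P\Big(\max_{i\le n}|\varepsilon_i|>\alpha_n\Big).$$

We obtain both from one inequality.

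**Theorem 2.1.** *Assume **AF1**–**AF3** and let $0<\delta<c$. There is $n_0$ such that, for all $n\ge n_0$ and all $u>0$,*

$$\mathbb P\Big(\Big|\frac{\hat k}n-t^\star\Big|>u,\ \ \hat k+K\ge k^\star+\delta n\Big)\le8\exp\big(-10^{-9}\delta^8nu^2\big). \tag{3}$$

*If $c>t^\star$ and $\delta=(c-t^\star)/2$, the restriction on $\hat k+K$ can be deleted. In particular, if $c>t^\star$, then **(A)** holds, and **(B)** holds even without its last term.*

## 3. Proof of Theorem 2.1

Two observations drive the proof: a) multiples of $e_k$ and $e_{k'}$ can be close on a long interval only if $k$ is close to $k'$, and b) beyond rank $k^\star$ the ordered data are close to $e_{k^\star}$. Closeness on an interval of integers $J$ is measured by the norm

$$\|z\|_J=\max\Big\{\Big|\sum_{i\in I}z(i)\Big|\ :\ I\text{ is a subinterval of }J\Big\}.$$

**Lemma 3.1.** *Let $0\le k\le k'$ and $J=\{k'+1,\dots,k'+h\}\subset\{1,\dots,n\}$, with $h\ge\delta n>0$. Let $\lambda,\lambda'\ge0$ satisfy $\max(\lambda,\lambda')\ge1$, and put $\Delta=\|\lambda'e_{k'}-\lambda e_k\|_J$. Then*

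$$k'-k\le200\,\delta^{-4}(\Delta+1).$$

*Proof.* We may assume $d=k'-k>0$. We may also assume $\max(\lambda,\lambda')=1$, since dividing by this maximum does not increase $\Delta$. Put $\rho=\delta^2/2$ and $z=\lambda'e_{k'}-\lambda e_k$.

From $e_k(i)\ge(n-i+1)/n$ we get $\sum_Je_k\ge h^2/(2n)\ge\rho n$, while $\sum_Je_{k'}\le n$ by (1). If $\lambda=1$, summing $z$ over $J$ therefore gives

$$\lambda'\ge\rho-\Delta/n.$$

This also holds, trivially, if $\lambda'=1$.

Let $j=\lfloor\rho d/4\rfloor$, so that $2j\le h$. For $k'<i\le k'+j$,

$$e_{k'}(i)-e_{k'}(i+j)=\sum_{\ell=i}^{i+j-1}\frac1{\ell-k'}\ge\frac12,\qquad e_k(i)-e_k(i+j)\le\frac jd\le\frac\rho4.$$

Comparing the sums of $z$ over two consecutive blocks of length $j$, we find

$$2\Delta\ge\sum_{i=k'+1}^{k'+j}\big(z(i)-z(i+j)\big)\ge j\Big(\frac{\lambda'}2-\frac\rho4\Big)\ge\frac{j\rho}4-\Delta.$$

Hence $j\le12\Delta/\rho$, and $d<4(j+1)/\rho\le192\,\delta^{-4}\Delta+8\,\delta^{-2}$. □

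Now put $m=n-k^\star$ and

$$W=\max_{1\le j\le m}|T_{k^\star,j}-M_{k^\star,j}|.$$

**Lemma 3.2.** *The variable $W$ is almost surely finite. If $nq_n\le1$ and $0<v\le1$, then*

$$\mathbb P(W>4nv)\le8e^{-nv^2/4}.$$

*Proof.* The $m$ variables $X_i$ with $\mu_i=0$ are independent standard exponentials. Sort them as $E_1\ge\dots\ge E_m$, and put $E_i=0$ for $i>m$. By Rényi's representation (see the Appendix), $E_i=\sum_{\ell=i}^mZ_\ell/\ell$, where the $Z_\ell$ are independent standard exponentials. So for every $j\ge0$,

$$U_j:=\sum_{i=1}^jE_i=\sum_{\ell=1}^m\min(1,j/\ell)\,Z_\ell.$$

The weights lie in $[0,1]$ and are nonincreasing in $\ell$. Summation by parts gives, for all $j$ simultaneously,

$$\Big|U_j-\sum_{\ell=1}^m\min(1,j/\ell)\Big|\le S:=\max_{r\le m}\Big|\sum_{\ell=1}^r(Z_\ell-1)\Big|. \tag{4}$$

Let $R$ count the indices with $|\varepsilon_i|>\alpha_n/2$. We claim that

$$E_{i+R}\le X_{(k^\star+i)}\le E_i,\qquad 1\le i\le m.$$

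The upper bound holds because at most $k^\star+i-1$ terms exceed $E_i$. For the lower bound we may suppose $i+R\le m$. At most $R$ null terms lie above the level $-\log q_n$, and at most $R$ significant terms lie below it. Hence $E_{i+R}\le-\log q_n$, and at least $(k^\star-R)+(i+R)$ terms are as large as $E_{i+R}$. This proves the claim.

Summing over $i$ gives $U_j-U_R\le T_{k^\star,j}\le U_j$. By (4) and the inequality $\min(1,x)\le\sqrt x$,

$$W\le S+U_R\le2S+\sum_{\ell=1}^m\sqrt{R/\ell}\le2S+2\sqrt{nR}.$$

Doob's inequality gives $\mathbb P(S>nv)\le2e^{-nv^2/4}$ (see the Appendix). Since $\mathbb E\,e^R=(1+(e-1)q_n)^n\le e^{e-1}<6$, Markov's inequality gives $\mathbb P(R>nv^2)\le6e^{-nv^2}$. Outside these two events, $W\le4nv$. □

*Proof of the theorem.* Take $n$ so large that $nq_n\le1$, $K\ge\delta n$ and $1\le k^\star\le n-K$. For every real $\lambda$,

$$T_{k,j}-\lambda_kM_{k,j}=(T_{k,j}-\lambda M_{k,j})-\frac{M_{k,j}}{M_{k,K}}\,(T_{k,K}-\lambda M_{k,K}),$$

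and therefore

$$\sqrt n\,\eta_k\le2\max_{j\le K}|T_{k,j}-\lambda M_{k,j}|. \tag{5}$$

Taking $k=k^\star$ and $\lambda=1$, we get $\sqrt n\,\eta_{\hat k}\le\sqrt n\,\eta_{k^\star}\le2W$.

Suppose that $\hat k+K\ge k^\star+\delta n$. The interval

$$J=\{\max(\hat k,k^\star)+1,\dots,\hat k+K\}$$

then has at least $\delta n$ elements. A sum over a subinterval is a difference of two partial sums, so

$$\|X_{(\cdot)}-e_{k^\star}\|_J\le2W,\qquad\|X_{(\cdot)}-\lambda_{\hat k}e_{\hat k}\|_J\le4W.$$

Thus $\|e_{k^\star}-\lambda_{\hat k}e_{\hat k}\|_J\le6W$. One of the two coefficients equals $1$, so Lemma 3.1 applies whichever of $\hat k$ and $k^\star$ is larger. It yields

$$|\hat k-k^\star|\le1200\,\delta^{-4}(W+1). \tag{6}$$

To prove (3) we may assume $u<1$. Set $v=10^{-4}\delta^4u$. If $nv<1$, the right side of (3) exceeds $1$. If $nv\ge1$ and $W\le4nv$, then (6) gives

$$|\hat k-t^\star n|\le6000\,\delta^{-4}nv+1<nu.$$

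So (3) follows from Lemma 3.2.

Finally, let $c>t^\star$ and $\delta=(c-t^\star)/2$. For large $n$ we have $K\ge k^\star+\delta n$, so the restriction in (3) is automatic, and **(A)** follows. For **(B)**, take any $c_2\ge0$, and take $c_1>0$ with $10^{-9}\delta^8c_1^2/4\ge a+2$. Since $\alpha_n\ge1$ for large $n$, the probability in **(B)** is then at most $8n^{-a-2}\le2n^{-a}$. The finitely many remaining $n\ge2$ are covered by enlarging $c_1$ until $u_n\ge1$ for each of them. □

## 4. Some complements

### 4.1. Short windows

When $c\le t^\star$, a window may contain only significant terms, and these can imitate a multiple of $e_k$ better than noise does. The argument in [3] for $k<k^\star$ does not cover this case, since it counts all of $X_{(k+1)},\dots,X_{(k^\star)}$ as part of the window.

**Proposition 4.1.** *Let $0<c\le t^\star$ and $c<1-t^\star$. There are means, window lengths, and a symmetric error law of finite variance satisfying the first von Mises condition of [3], for which **AF1**–**AF3** hold and*

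$$\mathbb P(\hat k\le k^\star-K)\to1.$$

*Both **(A)** and **(B)** fail in this example.*

*Proof.* Let the errors have density $f(x)=\frac32(1+|x|)^{-4}$. Then $xf(x)/(1-F_\varepsilon(x))\to3$, which is the von Mises condition, and $X_i=3\log(1+|y_i|)$. Take $a_n=0$, $b_n=n^{1/3}$, $\alpha_n=n^{2/5}$ and $K=\lfloor cn\rfloor-1$, so that $K+1\le k^\star$. Define the nonzero means by

$$3\log(1+\mu_i)=n^2e_1(i)\quad(2\le i\le k^\star),\qquad\mu_1=\mu_2.$$

As $e_1(i)\ge1/n$, they satisfy $1+\mu_i\ge e^{n/3}$. So **AF1**–**AF3** hold for large $n$.

Take $n$ large and work on the event $\max_i|\varepsilon_i|\le n$, whose probability is at least $1-n^{-2}$. The significant terms then occupy the first $k^\star$ ranks, and each satisfies $|X_i-3\log(1+\mu_i)|\le6ne^{-n/3}$. Sorting two vectors does not increase their distance in the supremum norm, so

$$|X_{(i)}-n^2e_1(i)|\le6ne^{-n/3},\qquad2\le i\le K+1.$$

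By (5) with $k=1$ and $\lambda=n^2$,

$$\sqrt n\,\eta_{\hat k}\le\sqrt n\,\eta_1\le12n^2e^{-n/3}\le n^{-4}.$$

It follows that $|X_{(i)}-\lambda_{\hat k}e_{\hat k}(i)|\le2n^{-4}$ at every rank $i$ of the selected window. Put $s_k=e_k(k+K)/e_k(k+K-1)\in(0,1)$. Eliminating $\lambda_{\hat k}$ between the last two ranks gives

$$|X_{(\hat k+K)}-s_{\hat k}X_{(\hat k+K-1)}|\le4n^{-4}.$$

If $\hat k+K>k^\star$, the term $X_{(\hat k+K)}$ is null. There are then indices $k$ and $p\ne p'$, with $\mu_p=0$, such that $|X_p-s_kX_{p'}|\le4n^{-4}$. For a fixed triple this has probability at most $8n^{-4}$, because $X_p$ is independent of $X_{p'}$ and has density at most $1$. There are at most $n^3$ triples, so

$$\mathbb P(\hat k+K>k^\star)\le n^{-2}+8/n.$$

Consequently $\mathbb P(|\hat k/n-t^\star|>c/2)\to1$, which contradicts **(A)**. It also contradicts **(B)**, where $u_n\to0$ for any $c_1,c_2$ and the right side is at most $2n^{-a}+2n^{-1/5}$. □

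### 4.2. Significant terms of comparable size

The failure above requires widely spread significant terms. When they are not, consistency survives for every window proportion.

**Proposition 4.2.** *Assume **AF1**–**AF3**. If the $X_i$ are finite and $X_{(1)}/(X_{(k^\star)}\log n)\to0$ in probability, then **(A)** holds.*

*Proof.* Let $\delta=c/3$. By (3), it suffices to show that the event $\hat k+K<k^\star+\delta n$ has vanishing probability. On this event, for large $n$, the selected window contains at least $\delta n$ ranks not exceeding $k^\star$. Hence $\lambda_{\hat k}\ge\delta X_{(k^\star)}$ by (1).

Take $j=\lceil\sqrt n\rceil$. For large $n$, $M_{\hat k,j}/j\ge\sum_{\ell=j+1}^K1/\ell\ge\frac13\log n$. Since $\sqrt n\,\eta_{\hat k}\le2W$,

$$X_{(1)}\ge\frac{T_{\hat k,j}}j\ge\frac\delta3X_{(k^\star)}\log n-\frac{2W}{\sqrt n}. \tag{7}$$

By Lemma 3.2, $W/\sqrt n$ is bounded in probability. By (2), with probability tending to one we have $R=0$, and then $X_{(k^\star)}\ge-\log q_n\to\infty$. Dividing (7) by $X_{(k^\star)}\log n$ shows that its probability tends to zero. □

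**Remark 4.1.** For standard Gaussian errors, the hypothesis holds if the ratio of the largest to the smallest nonzero $|\mu_i|$ is $o(\sqrt{\log n})$. Indeed, $-\log(1-F_{|\varepsilon|}(y))\sim y^2/2$, and on $\{R=0\}$ each significant term has $|\mu_i|/2\le|y_i|\le3|\mu_i|/2$.

### 4.3. The varying window

The estimator $\tilde k$ of Keller and Lavielle [1] minimizes, over $1\le k\le n-K$,

$$\tilde\eta_k=\max_{1\le j\le n-k}\frac{|T_{k,j}-\tilde\lambda_kM_{k,j}|}{\sqrt{n-k}},\qquad\tilde\lambda_k=\frac{T_{k,n-k}}{M_{k,n-k}}.$$

Its window always reaches rank $n$, so no restriction is needed.

**Proposition 4.3.** *Under **AF1**–**AF3**, conclusions **(A)** and **(B)** hold for $\tilde k$, for every $0<c<1-t^\star$.*

*Proof.* Inequality (5), with window length $n-k^\star$, gives $\tilde\eta_{k^\star}\le2W/\sqrt{n-k^\star}$. Therefore

$$\sqrt{n-\tilde k}\;\tilde\eta_{\tilde k}\le2W/\sqrt{1-t^\star}.$$

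For large $n$, the interval $J=\{\max(\tilde k,k^\star)+1,\dots,n\}$ has at least $K\ge\delta n$ elements, where $\delta=c/2$. Lemma 3.1 on this interval gives (6) for $\tilde k$, with $W/\sqrt{1-t^\star}$ in place of $W$. Taking $v=10^{-4}\delta^4u\sqrt{1-t^\star}$ in the step following (6), we obtain

$$\mathbb P\big(|\tilde k/n-t^\star|>u\big)\le8\exp\big(-10^{-9}(1-t^\star)\delta^8nu^2\big).$$

Both conclusions follow as in Section 3. □

## 5. Appendix

*Rényi's representation* [4]. The vector $(E_1,\dots,E_m)$ has density $m!\exp(-\sum_ix_i)$ on the cone $x_1\ge\dots\ge x_m\ge0$. Put $x_{m+1}=0$. The linear map $z_\ell=\ell(x_\ell-x_{\ell+1})$ sends this cone onto $[0,\infty)^m$, has determinant $m!$, and satisfies $\sum_\ell z_\ell=\sum_ix_i$. So the variables $Z_\ell=\ell(E_\ell-E_{\ell+1})$ have joint density $\exp(-\sum_\ell z_\ell)$. □

*The tail of $S$.* For $|\theta|\le1/2$,

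$$\log\mathbb E\,e^{\theta(Z_1-1)}=-\theta-\log(1-\theta)\le\frac{\theta^2}{2(1-|\theta|)}\le\theta^2.$$

Doob's inequality states that $\mathbb P(\max_{r\le m}N_r\ge x)\le\mathbb E N_m/x$ for a nonnegative submartingale $(N_r)$ and $x>0$. Apply it to $N_r=\exp\big(\theta\sum_{\ell\le r}(Z_\ell-1)\big)$ with $\theta=\pm v/2$, where $0<v\le1$. This gives

$$\mathbb P(S>nv)\le2\exp\big(mv^2/4-nv^2/2\big)\le2e^{-nv^2/4}.\qquad\square$$
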